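\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Scheduling Policy for All Age Penalties: Tight Bounds for a Resource-Constrained Erasure Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well one scheduling policy can serve all nonnegative, nondecreasing penalties of the age of information (AoI) at once. The link has Bernoulli arrivals of rate $\lambda$, independent erasures of probability $\eps$, instantaneous feedback, and an average transmission budget that allows one delivery per $B$ arrivals. We prove that the best approximation ratio is $L+O(\ln(2+L))$, where $L=\min\{B,\ln(1+(1-\eps)/\lambda)\}$. Hence no absolute constant is achievable. The ratio is attained, up to the logarithmic term, by a threshold on the receiver age with a suitable tie-breaking rule. In contrast, the single threshold policy of Ji and Xu, which was designed for the average AoI, has ratio at least $e^{B-2}/B$ whenever $\lambda<1$ and $\lambda+\eps\le1$.
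\end{abstract}

\section{Introduction}
The age of information (AoI) measures how old the newest update at a receiver is \cite{Kaul}. The harm caused by stale data is often nonlinear, which has led to the study of nondecreasing age penalties \cite{Sun}, such as the probability that the AoI exceeds a deadline. A transmitter may not know the relevant penalty, or may serve several applications with different ones. Without a resource constraint this causes no difficulty, because for memoryless service the preemptive last-generated-first-served (pLGFS) policy minimizes the AoI in the stochastic order \cite{Bedewy}.

Under a transmission budget, a randomized threshold on the receiver age minimizes the average AoI when packets are generated at will \cite{Ceran}. Age thresholds were also obtained for nonlinear penalties in \cite{Klugel}. Recent works give lower bounds and guarantees for the average AoI with a separate sampling budget \cite{Banerjee} and with imperfect feedback \cite{Zhu}. For Bernoulli arrivals, reference \cite{Tang} treats a general penalty with a charge per transmission, using a family of thresholds that depends on the penalty.

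The closest work is that of Ji and Xu \cite{JiXu}, who considered Bernoulli arrivals, erasures and a budget. Their single threshold policy transmits when the receiver age exceeds the transmitter age by at least $\delta$. They proved a lower bound on the average AoI and found numerically that the policy comes close to it. They also derived the whole AoI distribution of the policy, which is needed to evaluate general penalties. The policy becomes pLGFS when the budget is loose and becomes the policy of \cite{Ceran} when a packet arrives in every slot. In both cases it is optimal for every penalty. It is therefore natural to ask how far its distribution can be improved between these two cases.

In this paper, we answer this question for the model of \cite{JiXu}. The \emph{ratio} of a policy is its worst loss factor, over all nonnegative nondecreasing penalties, against a policy with the same budget that is designed for the penalty. This criterion, and its reduction to step functions, are borrowed from simultaneous optimization and universal sequencing \cite{Goel,Epstein}. Let $\lambda$ be the arrival rate, $\eps$ the erasure probability and $\eta_{\max}$ a budget not exceeding the cost of pLGFS, and let
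\begin{equation}
B=\frac{\lambda}{(1-\eps)\eta_{\max}},\qquad
L=\min\Big\{B,\ \ln\Big(1+\frac{1-\eps}{\lambda}\Big)\Big\}.\label{eq:BL}
\end{equation}
We give a one-parameter policy with ratio $L+O(\ln(2+L))$ (Theorem~\ref{thm:upper}). We then prove that every causal policy within the budget has ratio at least $L-4\ln(1+L)-O(1)$ (Theorem~\ref{thm:lower}). The constants are absolute, so the best ratio is determined to first order whenever it is large. Finally, if $\lambda<1$ and $\lambda+\eps\le1$, the single threshold policy has ratio at least $e^{B-2}/B$, and the condition $\lambda+\eps\le1$ is sharp (Theorem~\ref{thm:single}). For the link simulated in \cite{JiXu} and $\delta=20$, its ratio exceeds $46000$, while ours is below $8$ at every budget. These results do not conflict with the findings of \cite{JiXu} on the average AoI. We are not aware of earlier bounds on this ratio for Bernoulli arrivals under a budget.

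\section{System Model}
Time is slotted. A packet arrives at the start of each slot with probability $\lambda\in(0,1]$ and replaces any packet in a unit-size buffer. A transmission takes one slot and is erased with probability $\eps\in[0,1)$, and the transmitter learns the outcome at the end of the slot. All arrivals and erasures are independent. We write $q=1-\lambda$ and $\mu=1-\eps$, with $0^0=1$.

\subsection{Data Freshness}
Let $A_i$ be the age of the newest arrived packet at the end of slot $i$, and let $R_i$ be the receiver AoI at that time. In the notation of \cite{JiXu}, $A_i=\Delta_t(i)+1$ and $R_i=\Delta_r(i)$. Thus $A_i=1$ if a packet arrives in slot $i$, and $A_i=A_{i-1}+1$ otherwise. Similarly, $R_i=A_i$ if slot $i$ has a delivery, and $R_i=R_{i-1}+1$ otherwise. We start from $A_0=R_0=1$. Note that $R_i\ge A_i$, and that the buffer is nonempty in slot $i$ exactly when $A_i\le R_{i-1}$.

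A policy $\sigma$ chooses $a_i=1$ (transmit) or $a_i=0$ (stay silent), with $a_i=0$ if the buffer is empty. It may use the entire past, the current arrival and randomization. A \emph{penalty} is a nondecreasing function $f:\{1,2,\ldots\}\to[0,\infty)$, and its long-term value is
\[
J_f(\sigma)=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\E f(R_i).
\]
The choice $f(r)=r$ gives the average AoI, and $f(r)=\one\{r>d\}$ gives the violation probability of deadline $d$.

\subsection{Long-term Average Transmission Cost}
A policy is \emph{feasible} if
\[
\eta(\sigma)=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\E a_i\le\eta_{\max}.
\]
The pLGFS policy transmits whenever the buffer is nonempty. Its cost is $\lambda/(1-q\eps)$ and its average AoI is $\Delta_0=1/\lambda+\eps/\mu$ \cite{JiXu}. Since it is optimal whenever it is feasible, we assume throughout that $0<\eta_{\max}\le\lambda/(1-q\eps)$. Let
\[
\rho=\mu\eta_{\max},\qquad b=1/\rho
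\]
be the largest feasible delivery rate and its inverse. Then $b\ge\Delta_0\ge\max\{1/\lambda,1/\mu\}$ and $B=\lambda b\ge1$.

\section{Problem Formulation and Analysis}
The ratio $K(\sigma)$ is the least $K\in[1,\infty]$ such that $J_f(\sigma)\le KJ_f(\sigma')$ for every penalty $f$ and every feasible policy $\sigma'$. We consider the problem
\[
\mathbf{P1:}\qquad K^*=\inf_\sigma K(\sigma)\qquad\text{s.t.}\quad\eta(\sigma)\le\eta_{\max}.
\]
This section derives constraints that every feasible policy obeys.

\subsection{Limit Laws and Cycles}
Choose $i$ uniformly from $\{1,\ldots,T\}$. Along a subsequence of $T$, the law of $(R_{i-1},R_i,A_i,a_i)$ converges, if receiver ages may take the value $\infty$. We call any such limit a \emph{limit law} of the policy, and abbreviate $R=R_i$, $A=A_i$ and $F(d)=\Pr(R>d)$. Under a limit law, $R_{i-1}$ and $R_i$ have the same distribution, and
\[
\Pr(A=m)=g_m\triangleq\lambda q^{m-1},\qquad m\ge1.
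\]
By Fatou's lemma,
\begin{equation}
J_f(\sigma)\ge f(1)+\sum_{d\ge1}\big(f(d+1)-f(d)\big)F(d).\label{eq:layer}
\end{equation}

The two policies constructed below, and the single threshold policy with a fixed $\delta$, define Markov chains. From any state, a bounded run of slots with arrivals and without erasures leads to the initial state. Such a chain has a unique stationary law, with finite mean age, and its law at any time is at most a constant multiple of the stationary law. Hence its limit law is unique and \eqref{eq:layer} is an equality. We write $F_\sigma$ for the tail of such a policy. To prove $K(\sigma)\le K$, it suffices to show $F_\sigma(d)\le KF(d)$ for all $d\ge1$ and all limit laws of feasible policies.

A \emph{cycle} begins in slot $0$ or in a delivery slot, and ends just before the next delivery. If it begins with $R=A=s$, we label its first slot $s$ and the following slots $s+1,s+2,\ldots$. While the cycle lasts, the label equals the receiver age. Let $A^{(r)}$ be the value of $A$ at label $r\ge s$, whether or not the cycle has ended. Given the history at the start of the cycle,
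\begin{equation}
\Pr(A^{(r)}=m)=g_m\quad(1\le m\le r-s),\qquad\Pr(A^{(r)}=r)=q^{r-s}.\label{eq:label}
\end{equation}
In particular, $\Pr(A^{(r)}=m)\le g_m$ for all $m<r$.

The expected number of cycles begun by slot $T$ is $1+\mu\sum_{i\le T}\E a_i$. This gives a \emph{counting rule} for feasible policies: if each cycle accumulates a bounded amount whose conditional mean is at most $c\ge0$, then the long-term amount per slot is at most $\rho c$. For example, a cycle visits each age at most once. Together with $R\ge A$, this yields, for integers $r\ge1$ and $d,m\ge0$,
\begin{equation}
\Pr(R=r)\le\rho,\qquad F(d-m)\le F(d)+m\rho,\qquad F(d)\ge\max\{q^d,1-\rho d\}.\label{eq:basic}
\end{equation}

Next, let $I(d)=\Pr(A_i\le d\le R_{i-1},\,a_i=0)$ for $d\ge1$. The event $\{R_i>d\}$ is obtained from $\{R_{i-1}\ge d\}$ by removing the deliveries with $A_i\le d$. Since $A_i>d$ implies $R_{i-1}\ge d$, these have probability $\mu(F(d-1)-q^d-I(d))$. Therefore
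\begin{align}
F(d)&=\eps F(d-1)+\mu q^d+\mu I(d),\label{eq:rec}\\
F(d)&=q^d+\frac{\eps}{\mu}\Pr(R=d)+I(d),\label{eq:rec2}
\end{align}
where \eqref{eq:rec2} follows by substituting $F(d-1)=F(d)+\Pr(R=d)$. Setting $I\equiv0$ gives the pLGFS tail
\begin{equation}
F_0(d)=\eps^d+\mu\sum_{r=1}^dq^r\eps^{d-r},\label{eq:F0}
\end{equation}
and \eqref{eq:rec} shows that $F\ge F_0$ for every policy.

\subsection{Lower Bound on the Age Violation Probability}
The bound $1-\rho d$ in \eqref{eq:basic} vanishes at $d=b$. We now show that the budget forces violations for about $1/\lambda$ further slots. Define
\[
W(d)=\lambda\E[A\one\{R>d\}],\qquad X_d=b+\frac1\lambda-1-d,\qquad\phi_j=q^j\Big(j+\frac q\lambda\Big).
\]

We first bound $W(d)$ from below. Fix integers $1\le n\le d$ and a number $y$ with
\begin{equation}
0\le y\le\lambda(d-n+1)q^{n-1},\label{eq:ycond}
\end{equation}
and put $y_r=y\one\{r>d-n\}$. Let each slot with $R\le d$ contribute $\lambda A-y_R$. Since $\lambda\E A=1$, the long-term contribution per slot is
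\begin{equation}
1-W(d)-y\Pr(d-n<R\le d).\label{eq:perslot}
\end{equation}
A cycle that begins at $s>d$ contributes nothing, and one that begins at $s\le d$ contributes at most $\sum_{r=s}^d(\lambda A^{(r)}-y_r)^+$. By \eqref{eq:label}, $\Pr(\lambda A^{(r)}<z)\le z$ for $0\le z\le\lambda r$. Since $y_r\le\lambda r$, it follows that
\[
\E(\lambda A^{(r)}-y_r)^+=\lambda\E A^{(r)}-y_r+\E(y_r-\lambda A^{(r)})^+\le\lambda\E A^{(r)}-y_r+y_r^2/2.
\]
The relation $\lambda\E A^{(r)}=1+\E A^{(r)}-\E A^{(r+1)}$ telescopes, and with \eqref{eq:label} it gives
\[
\sum_{r=s}^d\lambda\E A^{(r)}=\E[d+1-A^{(d+1)}]=\sum_{r=s}^d\lambda rq^{d-r}.
\]
The mean contribution of the cycle is thus at most $\sum_{r=s}^d(\lambda rq^{d-r}-y_r+y_r^2/2)$. Every term is nonnegative by \eqref{eq:ycond}. The sum is therefore largest at $s=1$, where it equals
\begin{equation}
d+1-\frac{1-q^{d+1}}{\lambda}-n\Big(y-\frac{y^2}2\Big).\label{eq:percycle}
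\end{equation}
By the counting rule, \eqref{eq:perslot} is at most $\rho$ times \eqref{eq:percycle}. As $\rho q^{d+1}/\lambda\le q^d\le F(d)$, we obtain \eqref{eq:window} below.

To bound $W(d)$ from above, write $W(d)=\lambda\sum_{m\ge0}\Pr(A>m,R>d)$. Each probability is at most $\min\{F(d),q^m\}$, so $W(d)\le\lambda dF(d)+q^d$. Moreover, the event $\{A_i>m,R_i>d\}$ requires $R_{i-m}>d-m$, followed by $m$ slots without arrivals. By \eqref{eq:basic}, its probability is at most $q^m(F(d)+m\rho)$. Using this for $m\ge j$, with $\lambda\sum_{m\ge j}mq^m=\phi_j$, gives $W(d)\le(\lambda j+q^j)F(d)+\rho\phi_j$. We have proved the following.

\begin{lemma}\label{lem:lower}
Consider any limit law of a feasible policy, integers $1\le n\le d$ and $j\ge0$, and $y$ satisfying \eqref{eq:ycond}. Then
\begin{align}
W(d)+F(d)+y\Pr(d-n<R\le d)&\ge\rho\big(X_d+n(y-y^2/2)\big),\label{eq:window}\\
W(d)+F(d)&\le\min\big\{(\lambda d+2)F(d),\ (\lambda j+2)F(d)+\rho\phi_j\big\}.\label{eq:W}
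\end{align}
In particular, taking $y=0$,
\begin{equation}
F(d)\ge\max\Big\{\frac{\rho X_d}{\lambda d+2},\ \frac{\rho(X_d-\phi_j)}{\lambda j+2}\Big\}.\label{eq:LB}
\end{equation}
\end{lemma}

\section{Receiver-Age Threshold Packet Scheduling Policy}
In this section, we construct a policy that does not depend on the penalty and compare its tail with Lemma~\ref{lem:lower}.

\subsection{Receiver-Age Threshold Policy}
The single threshold policy of \cite{JiXu} transmits when $\Delta_r(i-1)-\Delta_t(i)\ge\delta$. It never sends a packet that it declined on arrival. The following policy instead sends the stored packet, however old, once the receiver age is large.

\begin{definition}[Receiver-age threshold policy]\label{def:policy}
Let $t\ge1$ be real, let the $\xi_i$ be independent and uniform on $[0,1)$, and put $U_i=(1-\lambda\xi_i)q^{A_i-1}$. The policy $\pi_t$ transmits in slot $i$ exactly when the buffer is nonempty and
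\[
R_{i-1}+U_i>t.
\]
\end{definition}

Write $t=\theta+u$, with $\theta$ an integer and $u\in[0,1)$. The policy is silent when $R_{i-1}<\theta$ and sends any buffered packet when $R_{i-1}>\theta$. When $R_{i-1}=\theta$, it waits one more slot if $h\triangleq\one\{U_i\le u\}$ equals $1$. The extra wait is thus given to the oldest packets, which gain the most from being replaced. For $\lambda=1$ this is the randomized threshold of \cite{Ceran}.

If $A$ has the law $(g_m)$, then $U$ is uniform on $(0,1]$ and $\E h=u$. Let $w=\lambda\E[hA]$ under this law. Since $\Pr(h=1\mid A)$ is nondecreasing in $A$, we have $w\ge u$. If $u>0$, let $k\ge1$ satisfy $q^k<u\le q^{k-1}$. Then $h=0$ for $A<k$ and $h=1$ for $A>k$, so
\begin{equation}
w=\lambda ku+\lambda\E(A-k)^+=\lambda ku+q^k.\label{eq:w}
\end{equation}

To bound the cost, define the \emph{gain} of a cycle as $\tau-A^{(\tau)}$, where $\tau$ is the label of the next delivery. This is the amount by which that delivery advances the receiver's time stamp. In steady state the time stamp advances by one per slot. Hence, if every cycle has conditional mean gain at least $c$, the inverse of the delivery rate is at least $c$. There are two cases.
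\begin{itemize}
\item \emph{Case 1:} $s\le\theta$, and the buffer holds a packet with $A=m$ at label $\theta+1$. Then $\tau=\theta+1+h+N$, where the number $N$ of erasures satisfies $\E N=\eps/\mu$ and
\[
\E q^N=\kappa\triangleq\frac{\mu}{1-q\eps}\in[\mu,1].
\]
After $l$ further slots the mean of $A$ is $1/\lambda+q^l(m-1/\lambda)$. The mean gain is therefore
\[
\psi(m,h)=\theta+h+\frac1\mu-\frac1\lambda-\kappa q^h\Big(m-\frac1\lambda\Big).
\]
\item \emph{Case 2:} The first new packet arrives at label $\theta+2$ or later. Transmission starts at once, so the mean gain is at least $\psi(1,0)+1$. This is at least $\psi(m,h)$ for all $m\ge1$ and $h\in\{0,1\}$, because $q^h(m-1/\lambda)\ge1-1/\lambda$.
\end{itemize}
By \eqref{eq:label}, Case~1 occurs with a given $m$ with probability at most $g_m$. The mean gain is hence at least the average of $\psi(A,h)$ under the law $(g_m)$. Using $q^h=1-\lambda h$, we get
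\begin{equation}
\frac1{\mu\,\eta(\pi_t)}\ge t+\frac1\mu-\frac1\lambda+\kappa(w-u).\label{eq:cost}
\end{equation}

\subsection{Selection of the Threshold}
For $t\in[\theta,\theta+1]$, the triple $(\min\{R_i,\theta+1\},\min\{A_i,\theta+1\},\one\{R_i=A_i\})$ is a finite Markov chain. It has one recurrent class, and its transition and transmission probabilities are continuous in $t$. Hence $\eta(\pi_t)$ is continuous and can be computed from a finite linear system. The policy $\pi_1$ is pLGFS, and $\eta(\pi_t)\to0$ as $t\to\infty$ by \eqref{eq:cost}. We can therefore fix $t$ with $\eta(\pi_t)=\eta_{\max}$, and we denote this policy by $\pi$.

Under $\pi$ we have $I(d)=0$ for $d>\theta$. The counting rule and \eqref{eq:label} give $I(\theta)\le\rho u$. Substituting these into \eqref{eq:rec} and \eqref{eq:rec2}, using \eqref{eq:basic}, and rearranging \eqref{eq:cost}, we obtain the next lemma.

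\begin{lemma}\label{lem:tail}
Let $Y_d=t+\eps/\mu-d$. The policy $\pi$ satisfies $\theta\le b+1/\lambda-1/\mu$ and
\begin{align}
&X_d\ge Y_d+\kappa(w-u)\ge Y_d,&&d\ge0,\label{eq:XY}\\
&F_\pi(d)\le q^d+\rho Y_d,&&0\le d\le\theta,\label{eq:head}\\
&F_\pi(d)=\eps F_\pi(d-1)+\mu q^d\le q^d+\rho\eps/\mu,&&d>\theta.\label{eq:tail}
\end{align}
\end{lemma}

\subsection{Ratio of the Proposed Policy}\label{sec:ratio}
Let $F$ be the tail of a limit law of any feasible policy. If $F_\pi(\theta)\le KF(\theta)$ with $K\ge1$, then \eqref{eq:rec}, \eqref{eq:tail} and induction give $F_\pi(d)\le KF(d)$ for all $d>\theta$. So fix $1\le d\le\theta$ and put $v=F(d)$. By \eqref{eq:basic} and \eqref{eq:head},
\begin{equation}
F_\pi(d)\le v+\rho Y_d.\label{eq:goal}
\end{equation}
The first bound in \eqref{eq:LB} and Lemma~\ref{lem:tail} yield
\begin{equation}
\rho Y_d\le(\lambda d+2)v\le(B+3)v.\label{eq:linear}
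\end{equation}

For a bound that does not depend on the budget, let $Z>3$ be the solution of
\begin{equation}
Z-3\ln Z=4+\ln(1+\mu/\lambda).\label{eq:Z}
\end{equation}
Then $Z>11$. With $j=\lceil(Z-4)/\lambda\rceil$ we have
\begin{equation}
\lambda j+q\le Z-3,\qquad q^j\le e^{4-Z}\le\frac{\lambda}{\mu Z^3},\qquad\phi_j\le\frac1{\mu Z^2}.\label{eq:j}
\end{equation}

\emph{Case 1: $\mu Y_d\ge1/Z$.} Here $\phi_j\le Y_d/Z\le X_d/Z$, so \eqref{eq:LB} gives $\rho X_d(1-1/Z)\le(Z-1)v$. Hence $\rho Y_d\le Zv$.

\emph{Case 2: $\mu Y_d<1/Z$.} Since $Y_d\ge1/\mu$ for $d<\theta$, we must have $d=\theta$ and $Y_\theta=\eps/\mu+u$. It follows that $\eps<1/Z$, so $\eps/\mu<1/(Z-1)$ and $\kappa\ge\mu>10/11$. If $\lambda\theta<1$, then \eqref{eq:linear} gives $\rho Y_\theta\le3v$. Otherwise we bound the two parts of $Y_\theta$ separately.

For the part $\eps/\mu$, the choice $n=y=1$ satisfies \eqref{eq:ycond}. Since $X_\theta\ge0$, inequalities \eqref{eq:window}, \eqref{eq:W} and \eqref{eq:j} give
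\[
\Pr(R=\theta)\ge\rho/2-\rho\phi_j-(Z-1)v\ge0.4\rho-(Z-1)v.
\]
By \eqref{eq:rec2}, $v\ge(\eps/\mu)\Pr(R=\theta)\ge0.4\rho\eps/\mu-v$. Thus $\rho\eps/\mu\le5v$.

For the part $u$, assume $u>0$. By \eqref{eq:XY}, $X_\theta\ge u+\kappa(w-u)\ge\max\{u,\kappa w\}$, so $\lambda ku\le w\le1.1X_\theta$. From \eqref{eq:w} and \eqref{eq:j},
\[
\phi_{k+j}=\frac{q^jq^k(\lambda k+\lambda j+q)}{\lambda}\le\frac{\lambda ku+Zq^k}{\mu Z^3}\le\frac{w}{\mu Z^2}\le\frac{X_\theta}{Z}.
\]
Applying \eqref{eq:LB} with $k+j$ in place of $j$ gives $\rho X_\theta\le(Z+1.1\lambda k)v$. Multiplying by $u/X_\theta$ gives $\rho u\le(Z+1.21)v$.

In both cases $\rho Y_d\le(Z+7)v$. Together with \eqref{eq:goal} and \eqref{eq:linear}, this proves our first theorem.

\begin{theorem}\label{thm:upper}
For all $\lambda\in(0,1]$, $\eps\in[0,1)$ and $0<\eta_{\max}\le\lambda/(1-q\eps)$, the policy $\pi$ is feasible and
\[
K(\pi)\le\min\{B+4,\ Z+8\}\le L+3\ln(1+L)+O(1),
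\]
where $B$, $L$ and $Z$ are given by \eqref{eq:BL} and \eqref{eq:Z}, and the implied constant is absolute.
\end{theorem}

When $\lambda=1$, every cycle of $\pi$ visits the ages $1,\ldots,\theta$. Then $F_\pi(d)=1-\rho d$ for $d\le\theta$, and $K(\pi)=1$ by \eqref{eq:basic}.

The average AoI of $\pi$ obeys a stronger bound than Theorem~\ref{thm:upper} provides. By Lemma~\ref{lem:tail}, $F_\pi(d)-F_0(d)$ is at most $\rho Y_d$ for $d\le\theta$ and at most $\rho Y_\theta\eps^{d-\theta}$ for $d>\theta$. Summing over $d\ge0$ and using $Y_0+1\le b+1/\lambda$, the average AoI is at most
\[
\Delta_0+\frac\rho2\Big((Y_0+1)^2+\frac1{\mu^2}\Big)\le\frac b2+3\Delta_0.
\]
Every feasible policy has average AoI at least $b/2$ by \eqref{eq:basic}. Hence, on a fixed link, $\pi$ is asymptotically optimal for the average AoI as $\eta_{\max}\to0$.

\section{Lower Bounds on the Ratio}

\subsection{Arbitrary Policies}
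We show that the leading term in Theorem~\ref{thm:upper} cannot be improved. The proof uses two nearby deadlines $d_0<d_1$. A policy that rarely violates $d_1$ can meet the budget only by letting almost every cycle run nearly to $d_1$, so it violates $d_0$ in almost every cycle. A policy designed for $d_0$ saves the same cost by overrunning only when its stored packet is very old.

Assume that $L$ exceeds a sufficiently large absolute constant. All asymptotic notation in this subsection refers to $L\to\infty$ and is uniform in the parameters. Put $\omega=e^{-L}/\lambda$. Since $\mu/\lambda\ge e^L-1$ and $B\ge L$,
\begin{equation}
\lambda\le2e^{-L},\qquad1\le\frac1\mu\le2\omega,\qquad q^d\le e^{-B}=\frac{\rho Be^{-B}}{\lambda}\le\rho L\omega\quad(d\ge b).\label{eq:scales}
\end{equation}
We now set
\[
k=\Big\lfloor\frac{L-4\ln L}{\lambda}\Big\rfloor,\qquad n=\lfloor kq^k\rfloor,\qquad d_1=\Big\lceil b+\frac1\lambda\Big\rceil,\qquad d_0=d_1-n.
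\]
Since $q^k=\exp(-\lambda k+O(\lambda L))$, we have
\begin{equation}
q^k/\lambda=(1+o(1))L^4\omega,\qquad n=(1-O(L^{-5}))kq^k=(1+o(1))L^5\omega.\label{eq:n}
\end{equation}
In particular, $n\ge1$, $\lambda n\le1/2$ and $d_0\ge b\ge k\ge1$.

\emph{Step 1: A policy for deadline $d_0$.} Let $\sigma_0$ send the buffered packet whenever $R_{i-1}\ge d_0$, with one exception. If $R_{i-1}=d_0$ and $A_i>k$, it discards the buffered packet, if any, and waits for the next arrival.

Consider a cycle of $\sigma_0$. If $s\le d_0$ and $A^{(d_0+1)}=m\le k$, its gain is at least $d_0+1-m$. Otherwise the next delivered packet arrives at label $d_0+2$ or later, and the gain is at least $d_0+1$. By \eqref{eq:label}, the mean gain is at least
\[
d_0+1-\sum_{m\le k}mg_m=d_0+1-\frac1\lambda+q^k\Big(k+\frac1\lambda\Big)\ge d_1-\frac1\lambda\ge b.
\]
Hence $\sigma_0$ is feasible.

In a slot with $R_i>d_0$, either a transmission is erased, or the newest packet has been delivered and $A_i=R_i>d_0$, or the newest packet has been discarded. Discards occur at rate at most $\rho q^k$, by \eqref{eq:label} and the counting rule. Each discarded packet remains the newest for a mean of $1/\lambda$ slots. By \eqref{eq:scales} and \eqref{eq:n},
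\begin{equation}
F_{\sigma_0}(d_0)\le\frac{\rho\eps}{\mu}+q^{d_0}+\frac{\rho q^k}{\lambda}=\big(1+O(L^{-3})\big)\frac{\rho q^k}{\lambda}.\label{eq:sigma0}
\end{equation}

\emph{Step 2: The effect of deadline $d_1$.} Let $\sigma$ be feasible with $K(\sigma)\le L$, since otherwise there is nothing to prove. Let $F$ be the tail of one of its limit laws. Lemma~\ref{lem:tail} gives $d_1>\theta$, so \eqref{eq:tail} and \eqref{eq:scales} imply
\[
F(d_1)\le LF_\pi(d_1)\le\rho L(L+2)\omega.
\]
For $j=\lceil L/\lambda\rceil$ we have $\phi_j\le(L+1)\omega$. Thus \eqref{eq:W} gives $W(d_1)+F(d_1)=O(\rho L^3\omega)$.

We apply \eqref{eq:window} with $d=d_1$, the above $n$, and $y=1/L$. Condition \eqref{eq:ycond} holds because $\lambda(d_0+1)q^{n-1}\ge B(1-\lambda n)\ge L/2$. Also $X_{d_1}>-2\ge-4\omega$. Dividing \eqref{eq:window} by $y$ and using \eqref{eq:n}, we find
\begin{equation}
F(d_0)\ge\Pr(d_0<R\le d_1)\ge\rho n\Big(1-\frac1{2L}\Big)-O(\rho L^4\omega)=\big(1-O(1/L)\big)\rho kq^k.\label{eq:forced}
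\end{equation}

\emph{Step 3: Comparison.} From \eqref{eq:sigma0} and \eqref{eq:forced},
\[
K(\sigma)\ge\frac{F(d_0)}{F_{\sigma_0}(d_0)}\ge\big(1-O(1/L)\big)\lambda k=L-4\ln L-O(1).
\]
Bounded values of $L$ are covered by enlarging the constant. With Theorem~\ref{thm:upper}, this proves the main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $\lambda\in(0,1]$, $\eps\in[0,1)$ and $0<\eta_{\max}\le\lambda/(1-q\eps)$,
\[
L-4\ln(1+L)-C\ \le\ K^*\ \le\ K(\pi)\ \le\ L+3\ln(1+L)+C.
\]
\end{theorem}

The lower bound relies on all policies having the same budget. Suppose that $B>1$ and that our policy alone may spend $\eta_{\max}B/(B-1)$. If pLGFS is then affordable, it is optimal. Otherwise Lemma~\ref{lem:tail} applies with $b'=b-1/\lambda$ in place of $b$, and bounds the tail up to the threshold by $q^d+(b-d)/b'$. By \eqref{eq:basic} and the induction in Section~\ref{sec:ratio}, this policy is within a factor $1+B/(B-1)$ of every policy with the original budget, for every penalty.

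\subsection{The Single Threshold Policy}
Call a policy \emph{non-resuming} if, after any silent slot, it stays silent until the next arrival. The single threshold policy has this property, as observed in \cite{JiXu}. So does its randomized version, if the threshold is drawn once or redrawn only at arrivals. So does the double threshold benchmark that \cite{JiXu} adapts from \cite{Gu}.

Suppose first that $q>0$ and $\eps\le q$. Take a limit law of a feasible non-resuming policy and let $H(d)=\Pr(R_{i-1}\ge d,\,a_i=0)$. The non-resuming property gives $H(d+1)\ge qH(d)$. For an integer $m\ge1$, \eqref{eq:basic} gives $H(m)\ge F(m-1)-\eta_{\max}\ge1-\rho(m+\eps/\mu)$. Since $q^d+I(d)\ge H(d)$, iterating \eqref{eq:rec} yields, for $d\ge m$,
\begin{equation}
F(d)\ge c_m\,\mu\sum_{r=m}^dq^r\eps^{d-r},\qquad c_m\triangleq q^{-m}\Big(1-\rho\Big(m+\frac\eps\mu\Big)\Big).\label{eq:cm}
\end{equation}
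Let $d\to\infty$ with all parameters fixed. The right side of \eqref{eq:cm} is $c_mF_0(d)+O(\eps^d)$, and $F_\pi(d)=F_0(d)+O(\eps^d)$ by \eqref{eq:tail}. Since $\eps\le q$, \eqref{eq:F0} shows that $\eps^d=o(F_0(d))$. Hence
\begin{equation}
\liminf_{d\to\infty}\frac{F(d)}{F_\pi(d)}\ge\max\{1,c_m\}.\label{eq:liminf}
\end{equation}
Choose $m=\lfloor b-\Delta_0\rfloor$. As $\lambda\le\mu$, we have $\lambda m\ge B-1-\lambda/\mu\ge B-2$. If $m\ge1$, then $c_m\ge e^{\lambda m}\rho/\lambda\ge e^{B-2}/B$. If $m=0$, then $1\le B\le2$ and $e^{B-2}/B\le1$, so the same lower bound follows from $F\ge F_0$.

Suppose next that $\eps>q$, so that $\lambda>\mu$. Let $\eta_{\max}$ equal the cost of the single threshold policy with threshold $\delta$, and let $F_\delta$ be its tail. By \cite[Lemma~2]{JiXu},
\begin{equation}
b=\delta+\frac\eps\mu+\frac{\mu q}{\lambda(1-q\eps)}+\frac{(q\eps)^\delta}{1-q\eps}\ge\delta+\frac\eps\mu.\label{eq:beta}
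\end{equation}
Under this policy, a slot counted in $I(d)$ with $A_i=m$ has $d+1-m\le R_{i-m}\le\delta-1$. The event $\{A_i=m\}$ is independent of $R_{i-m}$. By \eqref{eq:basic},
\[
I(d)\le\rho\,\E\big(A-(d+1-\delta)\big)^+=\frac\rho\lambda q^{d+1-\delta},\qquad d\ge\max\{1,\delta-1\}.
\]
Let $F$ be the tail of a limit law of any feasible policy. For $0\le d\le\delta-1$, relations \eqref{eq:basic}, \eqref{eq:rec2} and \eqref{eq:beta} give
\[
F(d)\ge\rho\Big(\delta-1-d+\frac1\mu\Big),\qquad F_\delta(d)\le q^d+\rho\Big(\delta-1-d+\frac\eps\mu+\frac1\lambda\Big)\le3F(d).
\]
For $d=\delta-1+l$ with $l\ge1$, iterating \eqref{eq:rec} gives $F(d)\ge\rho\eps^l$ and
\[
F_\delta(d)\le3F(d)+\frac{\mu\rho}{\lambda}\sum_{r=1}^lq^r\eps^{l-r}\le3F(d)+\rho\eps^l\frac{q}{\eps-q}.
\]
The two regimes are summarized as follows.

\begin{theorem}\label{thm:single}
(a) If $\lambda<1$ and $\lambda+\eps\le1$, every feasible non-resuming policy has ratio at least $e^{B-2}/B$. More precisely, each of its limit laws satisfies $\liminf_{d\to\infty}F(d)/F_\pi(d)\ge e^{B-2}/B$.

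(b) If $\lambda+\eps>1$, then for every $\delta\ge1$ the single threshold policy has ratio at most $3+(1-\lambda)/(\lambda+\eps-1)$ when the budget equals its own cost.
\end{theorem}

\section{Numerical Results}
We evaluate the bounds for the link with $\lambda=0.5$ and $\eps=0.2$ simulated in \cite{JiXu}. All figures come from the formulas above.

For this link, a direct use of Lemma~\ref{lem:lower} gives a better budget-independent constant than Theorem~\ref{thm:upper}. For $d\le\theta$ we have $X_d\ge Y_d\ge1/4$, and $\phi_8=9/256$. Hence \eqref{eq:LB} gives $\rho Y_d\le(384/55)F(d)$, and \eqref{eq:goal} shows that $K(\pi)<8$ at every budget. Table~\ref{tab:ratio} compares this with the lower bound $c_{\delta-1}$ from \eqref{eq:liminf} for the single threshold policy, with the budget set by \eqref{eq:beta}.

\begin{table}[htbp]
\centering
\caption{Bounds on the ratio at equal cost ($\lambda=0.5$, $\eps=0.2$).}
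\label{tab:ratio}
\begin{tabular}{ccccc}
\hline
$\delta$&$\eta_{\max}$&$B$&Single threshold&Receiver-age threshold\\
\hline
5&0.204&3.07&$>4.9$&$<8$\\
10&0.112&5.57&$>86$&$<8$\\
15&0.077&8.07&$>1900$&$<8$\\
20&0.059&10.57&$>46000$&$<8$\\
\hline
\end{tabular}
\end{table}

The gap already appears at moderate deadlines. For $\delta=10$ and $d=20$, \eqref{eq:cm} with $m=9$ shows that the single threshold policy has violation probability above $1.1\times10^{-4}$. At the same cost, Lemma~\ref{lem:tail} gives $\theta\le11$ and $F_\pi(20)\le F_0(20)+1.25\rho\eps^9<1.4\times10^{-6}$.

\section{Conclusion}
For a link with Bernoulli arrivals, independent erasures and instantaneous feedback, we have determined, up to a logarithmic additive term, how closely one policy can approach the optimum of every age penalty under a common budget. The best factor is $L$ in \eqref{eq:BL}, and a threshold on the receiver age attains it. When $\lambda<1$ and $\lambda+\eps\le1$, a policy that never returns to a declined packet loses a factor exponential in the number of arrivals per delivery. The second-order term of $K^*$ remains open, as does the corresponding ratio when feedback is delayed or absent.

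\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{Bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 8, 2019.
\bibitem{Ceran} E. T. Ceran, D. G\"und\"uz, and A. Gy\"orgy, ``Average age of information with hybrid ARQ under a resource constraint,'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, no. 3, 2019.
\bibitem{Klugel} M. Kl\"ugel, M. H. Mamduhi, S. Hirche, and W. Kellerer, ``AoI-penalty minimization for networked control systems with packet loss,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2019.
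\bibitem{Banerjee} S. Banerjee and S. Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback,'' arXiv:2611.21547, 2026.
\bibitem{Zhu} Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang, ``Age of information for constrained scheduling with imperfect feedback,'' arXiv:2512.02332, 2025.
\bibitem{Tang} Z. Tang, Z. Sun, N. Yang, and X. Zhou, ``Whittle index based scheduling policy for minimizing the cost of age of information,'' arXiv:2109.05869, 2021.
\bibitem{JiXu} Y. Ji and X. Xu, ``Single threshold packet scheduling policy for AoI minimization in resource-constrained network,'' arXiv:2206.12550, 2022.
\bibitem{Goel} A. Goel and A. Meyerson, ``Simultaneous optimization via approximate majorization for concave profits or convex costs,'' \emph{Algorithmica}, vol. 44, 2006.
\bibitem{Epstein} L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie, ``Universal sequencing on an unreliable machine,'' \emph{SIAM J. Comput.}, vol. 41, no. 3, 2012.
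\bibitem{Gu} Y. Gu, Q. Wang, H. Chen, Y. Li, and B. Vucetic, ``Optimizing information freshness in two-hop status update systems under a resource constraint,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 5, 2021.
\end{thebibliography}

\end{document}
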